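\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\ap}{\mathcal{P}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\false}{\mathit{ff}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\jump}[1]{\mathsf{X}^{[#1]}}

\title{Worst-Case Size Bounds for Models Learned\\ in the Property Specification Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a minimal formula of the Property Specification Language (PSL) can be when it is learned from positive and negative examples. Following Roy, Fisman and Neider, we use the core fragment of PSL, take ultimately periodic words as examples, and measure size by the number of distinct subformulas and subexpressions. The number $d$ of propositions is fixed.

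We prove that any $m$ examples of length at most $n$, labeled arbitrarily, have a consistent formula of size $(1+o(1))\,m/\log m+O(\log n)$. The first term is optimal, including its constant. The second is optimal up to a constant factor if every Kleene star repeats words of a single length, and up to a factor $O(\log\log n)$ in general. For samples of total length $L$, the worst case is $(d+o(1))\,L/\log^2L$. For two eventually constant words, it is $(1+o(1))\log n/\log\log n$. Finally, regular expressions with shared subexpressions attain the optimal bound $(1+o(1))\,m/\log m$ on finite words, provided that $\log n=m^{o(1)}$.
\end{abstract}

\section{Introduction}

A temporal formula inferred from the behavior of a system serves as an explanation only if it is small. Roy, Fisman and Neider~\cite{RFN} therefore gave an algorithm that learns a smallest PSL formula consistent with a sample of positive and negative examples. It tries the sizes $1,2,\ldots$ in turn, so the size of its output is also the number of its calls to a SAT solver.

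They motivate the use of PSL by a family of two-word samples on which PSL needs constant size, whereas Linear Temporal Logic (LTL) needs linear size. For arbitrary samples, their only guarantee comes from an LTL formula that lists a difference between each positive and each negative example. For $m$ examples of length at most $n$, it has $O(m^2+n)$ distinct subformulas. This leaves open how much PSL can gain on samples that were not designed for it.

\textbf{We show that every such sample has a consistent PSL formula of size $(1+o(1))\,m/\log m+O(\log n)$, and we prove lower bounds that leave a factor of at most $O(\log\log n)$.} Throughout, the number $d$ of propositions is fixed and repeated subformulas are counted once. We determine the worst case in the following settings:
\begin{enumerate}
\item If $m\le 2^{n-1}$ and $\log n=o(m/\log m)$, it is $(1+o(1))\,m/\log m$. For samples of total length $L$, it is $(d+o(1))\,L/\log^2L$.
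\item For two eventually constant words, the kind of sample that motivates~\cite{RFN}, it is $(1+o(1))\log n/\log\log n$.
\item If each starred expression must repeat words of a single length, as in $(p\circ q)^*$ and in all examples of~\cite{RFN}, it is $\Theta(m/\log m+\log n)$ for all $2\le m\le 2^{n-1}$.
\end{enumerate}

The upper bound also limits few-shot learning, one of the applications named in~\cite{RFN}. From examples of length $2^{o(s)}$, a learner of minimal formulas cannot return \emph{any} formula of size $s$ before it has seen $(1-o(1))\,s\log s$ examples. In LTL, two examples of length $O(s)$ can force size at least $s$.

Roy et al.\ also learn minimal regular expressions from finite words. \textbf{For these we prove the optimal bound $(1+o(1))\,m/\log m$, provided that $\log n=m^{o(1)}$.} That proof is in the appendix.

\paragraph*{Related Work}
Three lines of research are close to ours.

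The first bounds the size of consistent temporal formulas. The formula that lists all differences appears in the work of Neider and Gavran~\cite{NG}. Mascle, Fijalkow and Lagarde~\cite{MFL} prove polynomial bounds on tree size for fragments of LTL. Bordais and Neider~\cite{BN} give exponential bounds for a wide range of logics. We know of no tight bounds for PSL.

The second is the circuit complexity of Boolean functions, going back to Shannon~\cite{Sha} and Lupanov~\cite{Lup}. Sholomov~\cite{Sho} and Andreev~\cite{And} obtained the bound $m/\log m$ for functions specified at $m$ points. Our Lemma~\ref{lem:decode} is a special case of their results, proved here for completeness. A circuit, however, has free access to its inputs, while a formula must pay to reach a position. Reaching all positions gives size $O(m/\log m+n)$, and reaching $m-1$ distinguishing positions by repeated doubling gives $O(m\log n)$. Our new ingredient, Lemma~\ref{lem:fold}, pays the $O(\log n)$ only once for all pairs of examples.

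The third is the separating words problem, which concerns two finite words. For deterministic automata, the number of states needed lies between $\exp(\Omega(\sqrt{\log n}))$~\cite{XR} and $n^{1/4+o(1)}$~\cite{Quarter}. The closest result to ours is due to Currie, Petersen, Robson and Shallit~\cite{CPRS}, who place the size of separating context-free grammars between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Item~2 above closes the corresponding gap for PSL, including the leading constant. It does not close the gap for grammars.

\section{Preliminaries}

We fix a set $\ap$ of $d\ge1$ propositions and let $\Sigma=2^{\ap}$. Logarithms are binary, and asymptotic notation may depend on $d$.

\paragraph*{Words and Samples}
Positions start at $0$, and $\alpha[i,j)$ is the infix of $\alpha$ at positions $i,\ldots,j-1$. A \emph{lasso} is an infinite word $uv^\omega$ with $u\in\Sigma^*$ and $v\in\Sigma^+$. Its \emph{loop} is $v$ and its \emph{length} is $|uv|$. Two infinite words with periods $\ell$ and $\ell'$ are equal if they agree on their first $\ell+\ell'$ letters~\cite{FW}. Hence distinct lassos of length at most $n$ differ before position $2n$.

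An \emph{$(m,n)$-sample} is a set of at most $m$ distinct lassos of length at most $n$, each labeled positive or negative. A formula is \emph{consistent} with the sample if the positive words satisfy it and the negative words do not. A formula \emph{separates} two words if exactly one of them satisfies it.

\paragraph*{Regular Expressions and PSL}
We use the syntax of~\cite{RFN}, where $p\in\ap$ and $\xi$ is a propositional formula that describes a set of letters:
\[
\rho ::= \varepsilon\mid\xi\mid\rho+\rho\mid\rho\circ\rho\mid\rho^*
\qquad
\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\rho\mapsto\varphi .
\]
Regular expressions and LTL operators have their usual meaning. The formula $\rho\mapsto\varphi$ holds at position $i$ of $\alpha$ if $\varphi$ holds at $j-1$ for every $j>i$ such that $\alpha[i,j)$ matches $\rho$. A word satisfies a formula if the formula holds at position $0$.

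The \emph{size} of a formula or expression is the number of its distinct subformulas and subexpressions, which we call \emph{nodes}. The abbreviations $\true$, $\false$, $\wedge$, $\leftrightarrow$, $\oplus$ (exclusive or), $\F$, $\G$ and $\langle\rho\rangle\varphi:=\neg(\rho\mapsto\neg\varphi)$ each cost $O(1)$ nodes. Empty sums and disjunctions stand for $\false$.

A \emph{star} is an expression $\sigma^*$. It is \emph{rigid} if all words matching $\sigma$ have the same length. The syntax tree of an expression of size $s$ has at most $2^{s-1}$ leaves. By Glushkov's construction~\cite{Glu}, the expression thus has a nondeterministic automaton (NFA) with at most $2^s$ states.

\paragraph*{Jumps}
We write $T_k$ for any concatenation of $k$ copies of $\true$, with $T_0=\varepsilon$. The formula $\jump{k}\varphi:=(T_k\circ\true)\mapsto\varphi$ holds at $i$ if and only if $\varphi$ holds at $i+k$. We use two standard facts about addition chains (see~\cite{Yao}).

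\begin{observation}\label{obs:table}
\begin{enumerate}
\item By doubling, $T_1,T_2,T_4,\ldots,T_{2^j}$ together take $O(j+1)$ nodes. Any $T_k$ with $k\ge1$ takes $O(1+\log k)$ nodes.
\item For $b\ge2$, the \emph{$(b,c)$-table} of all $T_{ab^i}$ with $0\le a<b$ and $0\le i<c$ takes $O(bc)$ nodes. Given this table, any $T_k$ with $k<b^j$ and $j\le c$ takes at most $j$ further nodes.
\end{enumerate}
\end{observation}

\section{The Size Problem}

For $m,n\ge2$, let $W(m,n)$ be the largest size of a minimal consistent formula over all $(m,n)$-samples. This is the worst-case output size, and the worst-case number of iterations, of Algorithm~1 of~\cite{RFN}. We define $W_{\mathrm{rigid}}(m,n)$ in the same way for formulas whose stars are all rigid.

Before constructing formulas, we record the limits set by counting, in the manner of~\cite{Sha,CPRS}.

\begin{lemma}\label{lem:count}
For some constant $C$, there are at most $(Cs)^s$ formulas and expressions of size at most $s$.
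\end{lemma}

\begin{proof}
Traverse the nodes depth first from the root. Write down the label of a node at its first visit, and a pointer to it at each later visit. With $s'\le s$ nodes there are at most $2s'$ edges, of which $s'-1$ lead to first visits. The description therefore consists of at most $2s+1$ symbols from a fixed alphabet and at most $s+1$ pointer values in $\{1,\ldots,s\}$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $m$ and $n$ be sufficiently large.
\begin{enumerate}
\item Any $m$ distinct lassos can be labeled so that every consistent formula has size greater than $m/\log m$. The same holds for finite words and regular expressions.
\item There are two distinct lassos of length $n$ with loop $\emptyset$ such that every separating formula has size greater than $\log n/\log\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $s=\lfloor m/\log m\rfloor$ we have $Cs<m$. So there are fewer than $2^m$ formulas and expressions of size at most $s$, and some labeling is missed.

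For $s=\lfloor\log n/\log\log n\rfloor$ we have $Cs\le(\log n)/2$, so there are $f\le n/2^s<n-1$ formulas of size at most $s$. There are at least $2^{n-1}>2^f$ words $x\emptyset^\omega$ with $|x|=n-1$. Two of them agree on all these formulas.
\end{proof}

\section{The General Construction}

\begin{theorem}\label{thm:main}
Every $(m,n)$-sample has a consistent formula, without stars and without $\U$, of size at most
\[
(1+o(1))\frac{m}{\log m}+O(\log n).
\]
The $o(1)$ term tends to $0$ as $m\to\infty$, uniformly in $n$. The constant in the second term does not depend on $m$.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item If $m\le2^{n-1}$ and $\log n=o(m/\log m)$, then $W(m,n)=(1+o(1))\,m/\log m$.
\item Over all samples of total length at most $L$, the largest size of a minimal consistent formula is $(d+o(1))\,L/\log^2L$.
\item If a sample of lassos of length $2^{o(s)}$ has a minimal consistent formula of size $s$, then it has at least $(1-o(1))\,s\log s$ words.
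\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 combines Theorem~\ref{thm:main} with Proposition~\ref{prop:lower}. Item~3 follows by solving $s\le(1+o(1))\,m/\log m+o(s)$ for $m$.

For Item~2, let $\ell=\lfloor(\log L-3\log\log L)/d\rfloor$. There are at most $2\ell\,2^{d\ell}=O(L/\log^2L)$ lassos of length at most $\ell$, and the sample contains at most $L/\ell$ longer ones. So Theorem~\ref{thm:main} applies with $m=(d+o(1))\,L/\log L$ and $n=L$. Conversely, let $\ell'=\lceil(\log L)/d\rceil$ and apply Proposition~\ref{prop:lower} to $\lfloor L/(\ell'+1)\rfloor$ words $x\emptyset^\omega$ with $|x|=\ell'$.
\end{proof}

We prove Theorem~\ref{thm:main} in three steps. We first move a difference between every two examples close to position $0$. We then compress the examples to distinct fingerprints of $O(\log m)$ bits. Finally, we compute the label from the fingerprint.

Fix an $(m,n)$-sample, let $b=\lceil\sqrt m\rceil$, and build the $(b,4)$-table with $O(\sqrt m)$ nodes. Every $T_k$ with $k<m^2$ now costs $O(1)$ nodes.

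\paragraph*{Folding the Examples}
The formula $\psi\oplus\jump{e}\psi$ moves distant differences $e$ positions to the left, but it may cancel differences that were already close. To prevent this, we keep two formulas and update them alternately, as in a Feistel network. Each pair of examples then rules out at most one value of $e$.

\begin{lemma}\label{lem:fold}
With $O(\log n)$ further nodes, one can build a set $\Psi$ of at most $2d$ formulas such that any two examples disagree on some $\psi\in\Psi$ at some position below $m^2$.
\end{lemma}

\begin{proof}
Let $M=\binom m2$. Assign each pair of examples to a proposition on which it differs before position $2n$. We build two formulas for each proposition $p$ and consider only the pairs assigned to $p$.

For such a pair, let $\delta(\psi)\in\mathbb N\cup\{\infty\}$ be the first position at which the two words disagree on $\psi$. If $\delta(\chi)\ge e$, then $\delta(\jump{e}\chi)=\delta(\chi)-e$. Therefore
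\begin{equation}\label{eq:min}
\delta(\chi)\ge e\quad\Longrightarrow\quad
\delta(\psi\oplus\jump{e}\chi)=\min\{\delta(\psi),\ \delta(\chi)-e\},
\end{equation}
unless $\delta(\psi)$ and $\delta(\chi)$ are finite and $e=\delta(\chi)-\delta(\psi)$. Call $e$ \emph{safe} for $(\psi,\chi)$ if this exception occurs for no pair. Among any $M+1$ values of $e$, one is safe.

For $j=\lceil\log 2n\rceil,\ldots,1,0$ we construct $\psi$ and $\chi$ such that
\[
(I_j)\qquad \min\{\delta(\psi),\delta(\chi)\}<2^j+M\quad\text{for every pair.}
\]
We start with $\psi=\chi=p$. Given $(I_{j+1})$, we define
\[
\psi'=\psi\oplus\jump{e}\chi,\qquad \chi'=\chi\oplus\jump{e'}\psi' ,
\]
where $e,e'\in[2^j,2^j+M]$ are safe for $(\psi,\chi)$ and $(\chi,\psi')$, respectively.

To check $(I_j)$ for $\psi'$ and $\chi'$, fix a pair. If $\delta(\psi')<e'$, we are done. Otherwise~\eqref{eq:min} gives
\[
\delta(\chi')=\min\{\delta(\chi),\ \delta(\psi')-e'\}.
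\]
If $\delta(\chi)<e$, we are done again. Otherwise~\eqref{eq:min} and $(I_{j+1})$ give $\delta(\psi')<2^{j+1}+M$, and so $\delta(\chi')<2^{j+1}+M-e'\le2^j+M$.

Each round costs $O(1)$ nodes, since $T_e=T_{2^j}\circ T_{e-2^j}$ and $e-2^j<m^2$, and likewise for $e'$. The claim follows from $(I_0)$, as $M+1\le m^2$.
\end{proof}

\paragraph*{Fingerprints}
We cannot afford to read $m^2$ positions, so we hash them one base-$b$ digit at a time.

\begin{lemma}\label{lem:hash}
With $O(\sqrt m\log m)$ further nodes, one can build $O(\log m)$ formulas such that any two examples are separated by one of them.
\end{lemma}

\begin{proof}
Let $\theta_0$ be the exclusive or of a uniformly random subset of $\Psi$. For $t=0,\ldots,3$, let $\theta_{t+1}$ be the exclusive or of a fresh uniformly random subset of $\{\jump{ab^t}\theta_t\mid 0\le a<b\}$. This takes $O(b)$ nodes.

Fix two examples and a position $i=\sum_{t<4}a_tb^t$, written in base $b$, at which they disagree on a member of $\Psi$. Let $i_t=\sum_{r\ge t}a_rb^r$, so that $i_0=i$ and $i_4=0$. If two words disagree at some position on a member of a set, then they disagree there on the exclusive or of a random subset with probability $1/2$. Moreover, disagreement on $\theta_t$ at $i_t$ is disagreement on $\jump{a_tb^t}\theta_t$ at $i_{t+1}$. Hence $\theta_4$ separates the two examples with probability at least $1/32$.

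Take $\lceil64\ln m\rceil$ independent copies of $\theta_4$. The probability that some pair is separated by none of them is at most $\binom m2m^{-2}<1$.
\end{proof}

\paragraph*{Computing the Labels}
One node can settle almost $\log m$ labels by pointing into a shared library. The library comes from a universal family of sets, in the sense of Kleitman and Spencer~\cite{KS}.

\begin{lemma}\label{lem:library}
For all $K,t\ge1$ there is a family $\mathcal U$ of at most $2K^32^t$ subsets of $\{1,\ldots,K\}$ with the following property. Whenever $Y\subseteq Z\subseteq\{1,\ldots,K\}$ and $1\le|Z|\le t$, some $U\in\mathcal U$ satisfies $U\cap Z=Y$ and $U\subseteq[\min Z,\max Z]$.
\end{lemma}

\begin{proof}
Draw $2K2^t$ uniformly random subsets. For fixed $(Y,Z)$, the probability that none of them meets $Z$ in exactly $Y$ is at most $e^{-2K}$. There are at most $3^K$ pairs $(Y,Z)$, so some draw serves all of them. Intersect each drawn set with each of the at most $K^2$ nonempty intervals.
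\end{proof}

\begin{lemma}\label{lem:decode}
Let $k=O(\log m)$. Any labeling of at most $m$ distinct vectors in $\{0,1\}^k$ is computed by a formula over $\neg$ and $\vee$ with at most $(1+o(1))\,m/\log m$ nodes.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Let $R$ and $K$ be the least powers of two with $R\ge m/\log^3m$ and $K\ge\log^6m$. Choose independent random linear maps $g$ and $h$ from $\mathbb F_2^k$ to spaces with $R$ and $K$ elements, and identify the latter space with $\{1,\ldots,K\}$. Call a labeled vector \emph{bad} if another one has the same values of $g$ and $h$. This has probability at most $m/(RK)\le1/\log^3m$. Fix $g$ and $h$ with at most $m/\log^3m$ bad vectors.

All tests $[g=r]$ and $[h=c]$ together take $O((R+K)\log m+\log^2m)$ nodes. Let $t=\lfloor\log m-26\log\log m\rfloor$ and take $\mathcal U$ from Lemma~\ref{lem:library}. All tests $[h\in U]$ with $U\in\mathcal U$ take $O(K^42^t)$ more nodes. Both quantities are $O(m/\log^2m)$.

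For each $r$, the labeled vectors with $g=r$ that are not bad have distinct values of $h$. Sort them by $h$ and cut the list into runs of $t$ vectors, the last possibly shorter. For each run, choose $U\in\mathcal U$ with $Z$ the $h$-values of the run and $Y$ those of its positive vectors. Different runs span disjoint intervals. So the disjunction $\varphi_r$ of the chosen tests $[h\in U]$ is correct on the whole list.

There are at most $m/t+R$ runs in total, and each costs at most one node. The formula $\bigvee_r([g=r]\wedge\varphi_r)$ costs $O(R)$ more and can err only on bad vectors. Each error is corrected with $O(k)$ nodes. The total is $m/t+O(m/\log^2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formulas of Lemma~\ref{lem:hash} give the examples distinct vectors of $O(\log m)$ truth values, using $O(\log n+\sqrt m\log m)$ nodes in all. Substitute them for the variables of the formula from Lemma~\ref{lem:decode}.
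\end{proof}

\paragraph*{Regular Expressions}
The construction above reads the same positions many times, which a regular expression cannot do. A different construction, given in Appendix~\ref{app:regex}, achieves the same leading term unless the words are very long. It is optimal by Proposition~\ref{prop:lower}.

\begin{theorem}\label{thm:regex}
Suppose that $\log n=m^{o(1)}$. For any labeling of at most $m$ distinct finite words of length at most $n$, some regular expression of size at most $(1+o(1))\,m/\log m$ matches all positive words and no negative word.
\end{theorem}

\section{Samples with Two Words}

We now ask whether the term $\log n$ is necessary. If one of the two loops is short, rigid stars reach the counting bound of Proposition~\ref{prop:lower}.

\begin{theorem}\label{thm:short}
Any two distinct lassos of length at most $n$, one of which has a loop of length $\ell$, are separated by a formula with only rigid stars of size at most
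\[
(1+o(1))\frac{\log n}{\log\log n}+O(1+\log\ell).
\]
In particular, the worst case for two lassos with loops of length $1$ is $(1+o(1))\log n/\log\log n$.
\end{theorem}

If both loops are long, neither rigid stars nor small stars of any shape suffice.

\begin{theorem}\label{thm:long}
For all sufficiently large $n$, there are two distinct lassos of length at most $n$ such that every separating formula has size greater than $(\log n)/10$ or contains a non-rigid star of size greater than $\log n/(10\log\log n)$.
\end{theorem}

Together with Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}, this gives the following.

\begin{corollary}
For all $2\le m\le2^{n-1}$, we have $W_{\mathrm{rigid}}(m,n)=\Theta(m/\log m+\log n)$.
\end{corollary}

\paragraph*{Short Loops}
We address a position by its distance to the start of the periodic part and specify this distance by Chinese remaindering, a familiar device for unary expressions~\cite{SM}. To obtain the constant $1$, we choose large primes that lie close together. Almost all nodes are then spent on the residues.

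\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\alpha$ have a loop of length $\ell$, and let $\beta$ be the other lasso. The formula $\pi=\G\bigwedge_{p\in\ap}(p\leftrightarrow\jump{\ell}p)$ has size $O(1+\log\ell)$. It holds at the positions whose suffix has period $\ell$. If it never holds in $\beta$, then $\F\pi$ separates the words.

Otherwise, in each word $\gamma\in\{\alpha,\beta\}$ it holds exactly from some position $t_\gamma$ on. We have $t_\gamma<n$, because the suffix at which the loop starts recurs arbitrarily late. The formula $\eta=\neg\pi\wedge\X\pi$ holds only at $t_\gamma-1$, and nowhere if $t_\gamma=0$.

Let $Q$ be a set of primes with product at least $n$. For $0\le x<n$, define
\[
\mu_x=\bigwedge_{q\in Q}\langle(T_q)^*\circ\true\rangle\,\jump{x\bmod q}\eta .
\]
The conjunct for $q$ holds at $i$ if and only if $t_\gamma-1-i$ is nonnegative and congruent to $x$ modulo $q$. Hence $\mu_x$ holds at $i$ if and only if $t_\gamma-1-i=x$.

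If $t_\alpha\ne t_\beta$, then $\mu_x$ with $x=\max\{t_\alpha,t_\beta\}-1$ separates the words. Suppose that $t_\alpha=t_\beta=t$, and let the words first differ at position $i$, on the proposition $p$. If $i<t$, then $\F(p\wedge\mu_{t-1-i})$ separates them. If $i\ge t$, then $i<t+\ell$ by periodicity, and the formula $(\neg\pi)\U(\pi\wedge\jump{i-t}p)$ of size $O(1+\log\ell)$ separates them.

It remains to choose $Q$ so that $\mu_x$ is small. Let
\[
\lambda=\log\log n,\qquad w=\lceil\lambda^2\rceil,\qquad k=\lceil(\log n)/w\rceil,\qquad H=\lceil\log^2n\rceil .
\]
By Chebyshev's estimates, $(2^w,2^{w+1}]$ contains $\Omega(2^w/w)$ primes. Since $H=o(2^w)$, averaging gives $q_0\le2^{w+1}$ such that $[q_0,q_0+H)$ contains $\Omega(H/w)$ of these primes. For large $n$ this is at least $k$. Let $Q$ consist of $k$ of them. Their product is at least $2^{wk}\ge n$.

Let $b=\lceil(\log n)/\lambda^4\rceil$ and $c=\lceil(w+1)/\log b\rceil=(1+o(1))\lambda$. The $(b,c)$-table and $T_{q_0}$ take $O((\log n)/\lambda^3)$ nodes. As $H<b^3$, each $T_q=T_{q_0}\circ T_{q-q_0}$ takes $O(1)$ further nodes. Each $T_{x\bmod q}$ takes at most $c$. Apart from $\eta$, the formula $\mu_x$ thus has
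\[
k\,(c+O(1))+O((\log n)/\lambda^3)=(1+o(1))(\log n)/\lambda
\]
nodes. The last sentence of the theorem follows with Proposition~\ref{prop:lower}.
\end{proof}

\paragraph*{Long Loops}
Our hard words have a loop with a prime number of blocks, all but one of them equal. A star that cannot tell the two kinds of block apart can be pumped to any block of the loop, and so it cannot locate the exceptional one.

Fix $s\ge1$, let $D=2^s$, and let $A\ne B$ be words of the same length $a$. Call a star \emph{blind} if the following holds whenever it matches a word $xA^Dy$. There are $0\le i\le D$ and $1\le c\le D$ such that it matches $xA^iwA^{D-i}y$ for every $w\in(\{A,B\}^c)^*$.

The next lemma extends Wolper's argument for LTL~\cite{Wol} to the triggers operator $\mapsto$.

\begin{lemma}\label{lem:pump}
Let $K>2sD^2+1$ be prime. No formula of size at most $s$ whose stars are all blind separates $(A^{K-1}B)^\omega$ from $(A^{K-2}BA)^\omega$.
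\end{lemma}

\begin{proof}
Let $\alpha=(A^{K-1}B)^\omega$. The second word is the suffix of $\alpha$ at position $a$. The first block $B$ starts at $Z=(K-1)a$. Put $R=2D^2a$, so that $R\ge D(D+1)a+a$. We prove the following for every subformula $\psi$ of height at most $h$, where propositions have height $1$:
\begin{equation}\label{eq:shift}
\psi\text{ has the same value at }i\text{ and }i+a\quad\text{for all }0\le i<Z-hR .
\end{equation}
Since $Z>sR$, the case $i=0$ and $h=s$ proves the lemma.

We use induction. Propositions, Boolean operators and $\X$ are immediate.

Let $\psi=\psi_1\U\psi_2$. By induction, the values of $\psi_1$ and $\psi_2$ on $[i,i+a)$ repeat on $[i+a,i+2a)$. If $\psi_1\wedge\neg\psi_2$ holds throughout $[i,i+a)$, then $\psi$ has the same value at $i$ and $i+a$. Otherwise, the first position $j\ge i$ at which this conjunction fails decides $\psi$ at $i$, and $j+a$ decides $\psi$ at $i+a$ in the same way.

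Let $\psi=\rho\mapsto\chi$. Write $\{i_1,i_2\}=\{i,i+a\}$ in either order, and put $\Delta=i_2-i_1=\pm a$. Suppose that $\psi$ fails at $i_1$. Then $\alpha[i_1,j)$ matches $\rho$ and $\chi$ fails at $j-1$, for some $j>i_1$. We show that $\psi$ fails at $i_2$.

\emph{Case 1: $j-i_1\le D(D+1)a$.} The intervals $[i_1,j)$ and $[i_2,j+\Delta)$ both lie in $[i,i+R)$, which ends before $Z-(h-1)R$. They therefore carry the same word, and $\chi$ fails at $j+\Delta-1$ by induction.

\emph{Case 2: $j-i_1>D(D+1)a$.} Treat the atomic expressions and outermost stars of $\rho$ as the leaves of its syntax tree. The match splits into at most $D$ pieces, each of which has length at most $1$ or matches one of these stars. Replacing a piece by another word matching the same star preserves the match.

Take the first piece of length at least $(D+1)a$. It matches a star, and it contains $D$ consecutive complete blocks that end by position $i_1+D(D+1)a<Z$. These blocks are all $A$. By blindness, there are a multiple $x$ of $a$ with $i_1\le x\le i_1+D(D+1)a$ and a number $1\le c\le D$ such that
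\[
\alpha[i_1,x)\;w\;\alpha[x,j)\text{ matches }\rho\quad\text{for all }w\in(\{A,B\}^c)^* .
\]
Since $K$ is a prime greater than $c$, there is $z\ge1$ for which $\Delta'=\Delta+zca$ is a nonnegative multiple of $Ka$. Take $w=\alpha[x+\Delta,x+\Delta')$, which consists of $zc$ blocks. As in Case~1, $\alpha[i_2,x+\Delta)=\alpha[i_1,x)$. Since $\alpha$ has period $Ka$, we obtain
\[
\alpha[i_2,j+\Delta')=\alpha[i_1,x)\;w\;\alpha[x,j).
\]
This infix matches $\rho$, and $\chi$ fails at $j+\Delta'-1$, again by periodicity.
\end{proof}

To find suitable blocks, fix $p\in\ap$ and write $0$ for $\emptyset$ and $1$ for $\{p\}$. Call a word over $\{0,1\}$ \emph{sparse} if it contains a $1$, begins and ends with $0^D$, and has at least $D$ zeros between any two ones.

\begin{lemma}\label{lem:blind}
A star $\sigma^*$ is blind in each of the following cases:
\begin{enumerate}
\item It has an NFA with at most $D$ states in which $A$ and $B$ induce the same transition relation.
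\item It is rigid and has size at most $s$, the words $A$ and $B$ are sparse, and $a$ is prime.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $xA^Dy$ match $\sigma^*$. In the first case, an accepting run is in the same state after $xA^i$ and after $xA^{i+c}$ for some $0\le i<i+c\le D$. Every word in $\{A,B\}^c$ can lead from this state back to itself.

In the second case, let $e\ge1$ be the common length of the words matching $\sigma$. Since $\sigma$ has an NFA with at most $D$ states, $e<D<a$. Cut $xA^Dy$ at the multiples of $e$, so that every piece matches $\sigma$. Exactly $a$ pieces start within the first $e$ copies of $A$, and they end within $A^D$. Their starting positions cover all residues modulo $a$, because $a$ is prime. Hence $\sigma$ matches every infix of $A^\omega$ of length $e$. As $A$ is sparse, these include all words in $\{0,1\}^e$ with at most one $1$.

Take $i=1$ and $c=e$, and cut $xAwA^{D-1}y$ at the multiples of $e$. Since $e$ divides $|w|$, the pieces inside $xA$ or inside $A^{D-1}y$ are pieces of the original word. Every other piece lies inside $AwA$ and so contains at most one $1$. Thus all pieces match $\sigma$.
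\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $s=\lfloor(\log n)/10\rfloor$ and $r=\lfloor\log n/(10\log\log n)\rfloor$, so that $2^r\le D\le n^{0.1}$. Choose primes $a\in[n^{0.4},2n^{0.4}]$ and $K\in[n^{0.3},2n^{0.3}]$. For large $n$, we have $K>2sD^2+1$ and $Ka\le n$.

By Lemma~\ref{lem:count}, there are at most $(Cr)^r\le n^{0.1}$ stars of size at most $r$. Fix an NFA with at most $2^r$ states for each. The relations that a word induces in all these NFAs are described by at most $4^rn^{0.1}=n^{0.1+o(1)}$ bits. On the other hand, there are at least $2^{\lfloor(a-D)/(D+1)\rfloor}-1=2^{\Omega(n^{0.3})}$ sparse words of length $a$. So two distinct sparse words $A$ and $B$ induce the same relations.

By Lemma~\ref{lem:blind}, all stars of size at most $r$ and all rigid stars of size at most $s$ are blind. The two lassos of Lemma~\ref{lem:pump} are distinct and have length $Ka$, which proves the theorem.
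\end{proof}

\section{Conclusion}

Over a fixed set of propositions, every sample has a consistent PSL formula whose size is at most logarithmic in the length of the examples, plus $(1+o(1))\,m/\log m$. This determines the worst case asymptotically in terms of the total length of the sample. We have also determined it asymptotically for two eventually constant words, and up to a constant factor for formulas with rigid stars.

One gap remains. With unrestricted stars and $m=o(\log n\log\log n)$ arbitrary lassos, we only know that $W(m,n)$ lies between $\Omega(m/\log m+\log n/\log\log n)$ and $O(\log n)$. By Theorem~\ref{thm:long}, any bound $o(\log n)$ must use large stars that repeat words of different lengths. It would also be interesting to determine the worst case for regular expressions when the examples are longer than Theorem~\ref{thm:regex} allows.

\appendix

\section{Proof for Regular Expressions}\label{app:regex}

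This appendix proves Theorem~\ref{thm:regex}. We split the sample into small groups along its prefix tree and serve all groups from one library. Let $J=\lceil\log(n+1)\rceil$ and $k=\lceil J\log^2m\rceil$. Both are $m^{o(1)}$, and all examples are shorter than $2^J$.

\paragraph*{Groups}
Sort the examples lexicographically and call every $k$-th one a \emph{pivot}. Consider the tree formed by $\varepsilon$ and the prefixes of pivots. Mark its root, the pivots, the branching nodes and the children of branching nodes. These are $O(m/k)$ nodes. On each path between consecutive marked nodes, mark at most $J$ more, so that all distances between consecutive marked nodes are powers of two. There are now $O(Jm/k)=O(m/\log^2m)$ marked nodes.

For a marked node $z$, an \emph{exit} is a word $y$ such that $zy$ is a next marked node below $z$. There are at most $|\Sigma|$ exits. They have a common length $2^{j(z)}$, where $j(z)=0$ if $z$ branches or is a leaf.

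The \emph{group} of $z$ consists of the examples whose longest marked prefix is $z$. In lexicographic order, it is the interval of examples starting with $z$, minus one interval for each exit. So it consists of at most $|\Sigma|+1$ intervals, and it contains no pivot other than possibly $z$. Hence each group has $O(k)$ members.

\paragraph*{Hashing}
Let $q=\Theta(k^2J)$ be a prime, with a sufficiently large implied constant, and fix an injection $c\colon\Sigma\to\mathbb F_q\setminus\{0\}$. For $\mathbf a=(a_0,\ldots,a_{J-1})\in\mathbb F_q^J$ and $|w|\le2^J$, let
\[
h_{\mathbf a}(w)=\sum_{i<|w|}c(w[i])\prod_{j<J}a_j^{i_j},
\]
where $w[i]$ is the letter at position $i$ and $i_j$ is the $j$-th binary digit of $i$. Distinct words give distinct polynomials of degree at most $J$. By the Schwartz--Zippel lemma~\cite{Sch}, they collide for a random $\mathbf a$ with probability at most $J/q$.

If $j<J$, $|x|=2^j$ and $|y|\le2^j$, then $h_{\mathbf a}(xy)=h_{\mathbf a}(x)+a_jh_{\mathbf a}(y)$. For fixed $\mathbf a$, we can therefore build expressions $E_{j,v}$ and $F_{j,v}$, for $j\le J$, that match the words with hash value $v$ of length exactly $2^j$ and less than $2^j$, respectively. For $j=0$, each is a letter, $\varepsilon$ or $\false$. Then
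\[
E_{j+1,v}=\sum_{v'+a_jv''=v}E_{j,v'}\circ E_{j,v''},\qquad
F_{j+1,v}=F_{j,v}+\sum_{v'+a_jv''=v}E_{j,v'}\circ F_{j,v''}.
\]
This takes $O(Jq^2)$ nodes.

Given $j<J$, split a word $w$ shorter than $2^J$ as $w=w'w''$ with $|w'|=\min\{|w|,2^j\}$. Its \emph{type} for $(\mathbf a,j)$ is $(h_{\mathbf a}(w'),h_{\mathbf a}(w''))$. Such a word has type $(v,v')$ if and only if it matches $E_{j,v}\circ F_{J,v'}$, or $v'=0$ and it matches $F_{j,v}$. We number the $K=q^2$ types so that those with the same first component form an interval.

Call $\mathbf a$ \emph{good} for $z$ if $h_{\mathbf a}$ is injective on the following set of $O(k)$ words: the exits of $z$, and the parts $w'$ and $w''$, for $j=j(z)$, of all $w$ such that $zw$ is in the group of $z$. By the choice of $q$, a random $\mathbf a$ is good for $z$ with probability at least $1/2$. So some list of $O(\log m)$ vectors contains a good vector $\mathbf a(z)$ for every marked $z$.

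\paragraph*{The Library}
Since $J$ and $K$ are $m^{o(1)}$, the number
\[
t=\Big\lfloor\log\frac{m}{JK^4\log^3m}\Big\rfloor
\]
is $(1-o(1))\log m$. Take $\mathcal U$ from Lemma~\ref{lem:library}. For each $\mathbf a$ in the list, each $j<J$ and each $U\in\mathcal U$, build the sum of the expressions for the types in $U$. Everything built so far takes $O(JK^42^t\log m)=O(m/\log^2m)$ nodes.

\paragraph*{The Expression}
At a marked node $z$, we use $j=j(z)$ and $h=h_{\mathbf a(z)}$. Define $\pi_\varepsilon=\varepsilon$, and $\pi_{zy}=\pi_z\circ E_{j,h(y)}$ for each exit $y$ of $z$.

We claim that a prefix of an example matches $\pi_z$ if and only if it equals $z$. For the inductive step, suppose that an example starts with $zy'$, where $|y'|=2^j$ and $h(y')=h(y)$ for an exit $y$. Either $y'$ is an exit, or the example is a member $zw$ of the group of $z$ and $y'=w'$. In both cases $y'=y$, because $\mathbf a(z)$ is good.

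For the same reason, the words $w$ with $zw$ in the group of $z$ have distinct types, and none of these has first component $h(y)$ for an exit $y$. Sort these words by type. Cut the list into runs of at most $t$ words, so that no run spans a type whose first component is such an $h(y)$. A group with $g$ members needs at most $g/t+|\Sigma|+1$ runs.

For each run, Lemma~\ref{lem:library} gives a set $U$ within the span of the run that contains the types of its positive words and none of its negative words. Let $\tau_z$ be the sum of the corresponding library expressions. Then, for any example $zw$, the word $w$ matches $\tau_z$ if and only if $zw$ is a positive member of the group of $z$. Indeed, if $zw$ is outside the group, then $w'$ is an exit, so the type of $w$ lies in the span of no run.

It follows that, among the examples, $\sum_z\pi_z\circ\tau_z$ matches exactly the positive ones. Beyond the library, it uses at most one node per run and $O(1)$ nodes per marked node. Its size is therefore at most $m/t+O(m/\log^2m)=(1+o(1))\,m/\log m$. \qed

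\end{document}
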